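# Testing independence between two distorted random sets: self-calibration and its price for colocalization analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colocalization tests presuppose that the two channels are aligned to within the size of one object. We study the case where each channel is seen through its own unknown distortion, of bounded strain and Hölder smoothness $s>2$, which is known only at $d+1$ reference beads. The specimen is a stationary, finitely dependent pair of random sets with unknown law and Lipschitz covariances. It is recorded with very fine pixels, over a field of view five times wider than a region of interest of size $n$.

We show that each image reveals its own distortion, with no help from the other channel. In dimension $d\ge3$ the error is a vanishing fraction of the size of one object, and the GcoPS test applied to the corrected images is asymptotically equivalent to GcoPS under perfect alignment. In the plane, the minimax mean squared alignment error is of order $\log n$, and the minimax detection boundary for nonnegative cross-covariances is $\sqrt{\log n/n}$. Both lower bounds hold for pixels of any polynomially small size. In every dimension $d\ge2$, reducing the objects to points can cost a power of $n$.

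## 1 Introduction

### 1.1 Biological challenge

A colocalization experiment asks whether two fluorescent markers occupy the same places in a cell more often than chance would allow. The question makes sense only if a place in one image can be found in the other. Different wavelengths follow different optical paths, and correlative experiments use two instruments altogether. Each channel therefore carries its own geometric distortion. A strain of one percent across a thousand object diameters displaces objects by ten diameters, which erases their overlap.

One remedy is a dense array of calibration beads, which may not be available inside a sample. Another is to warp one image until it resembles the other, but this relies on the very dependence that is to be tested. We ask whether weak colocalization can be detected with neither, and at what cost.

### 1.2 Statistical formulation and existing methods

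Lavancier, Pécot, Liu and Kervrann (2019) model the segmented channels as stationary $R$-dependent random sets. Their GcoPS statistic is a normalized empirical covariance, and they prove that it is asymptotically standard normal under independence. Their simulations include a small constant shift between the channels, but their theory assumes alignment. The methods of Costes et al. (2004) and Lagache et al. (2015) also assume a common coordinate system. So do the shift tests of Mrkvička et al. (2019) and Harris (2020), and the general theory of Yao, Zhou and Zhang (2026).

Work on unknown geometry falls into two families. The first exploits a hidden correspondence or a hidden path, in models whose marginal distributions say nothing about it. Examples are image registration (Raman and Varshney, 2020), correlation detection under permutations (Elimelech and Huleihel, 2024) and path detection (Arias-Castro et al., 2008; Chatterjee and Zeitouni, 2018). In these detection problems, not knowing the geometry is very costly.

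The second family estimates a deformation from the departure of a field from stationarity (Sampson and Guttorp, 1992; Clerc and Mallat, 2003; Anderes and Stein, 2008). The closest result to ours is due to Anderes and Chatterjee (2009), who prove consistency from one realization of a deformed isotropic Gaussian field in the plane. Fournier (2018) studies identification from excursion sets. Consistency is too weak for colocalization: the error must be small compared with one object, not merely compared with the image. To our knowledge this accuracy has not been obtained before.

### 1.3 Self-calibrated GcoPS

We use a stationary random set as its own calibration grid. Its local texture gives a noisy measurement of the strain, and we integrate these measurements so that the noise cancels over the whole image. Neither Gaussianity, isotropy nor knowledge of the covariance is required. GcoPS is then applied to the corrected images, or replaced in the plane by a coarse-grained version.

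Several ingredients are borrowed. The use of an affinely equivariant second-moment matrix comes from shape-from-texture methods (Gårding and Lindeberg, 1996). Lemma 2 adapts the argument of John (1961), and Lemma 3 is a form of the representation of Reshetnyak (1970). The bias is reduced by a twicing kernel (Newey, Hsieh and Robins, 2004). The planar lower bound follows the idea behind Mermin's (1968) theorem on two-dimensional crystals. A similar contrast between $d=2$ and $d\ge3$ is known for estimation from relative measurements on a grid (Barooah and Hespanha, 2007; Abbe et al., 2018).

Section 2 presents the method and its guarantees, Section 3 the lower bounds, and Section 4 the limitations. All proofs are in the appendices.

## 2 The method

### 2.1 Mathematical foundations

Let $d\ge2$, and let $B_r$ be the closed ball of radius $r$ centred at the origin. The region of interest is $\Omega_n=\mathbb Z^d\cap B_N$, with cardinality $n\asymp N^d$. Fix $R,L\ge1$ and $s\in(2,3]$, which are known.

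For random closed sets $\Gamma_1,\Gamma_2\subset\mathbb R^d$, write $X_i=\mathbf 1_{\Gamma_i}$, $p_i=\mathbb EX_i(0)$, and
$$C_i(h)=\operatorname{Cov}\{X_i(0),X_i(h)\},\qquad C_{12}(h)=\operatorname{Cov}\{X_1(0),X_2(h)\}.$$

**(A1)** The pair $(\Gamma_1,\Gamma_2)$ is jointly stationary, and its restrictions to two sets at distance greater than $R$ are independent. Each $C_i$ is $L$-Lipschitz, and $C_i(0)\ge1/L$.

This covers Boolean models with bounded convex grains, and level sets of Gaussian moving averages with a smooth compactly supported kernel.

Let $a_0=0$ and let $a_1,\dots,a_d$ be the canonical basis. The beads sit at the points $Na_j$. We denote by $\mathcal F$ the class of maps $f:\mathbb R^d\to\mathbb R^d$ such that $f(a_j)=a_j$ for all $j$ and
$$\|Df-I\|\le\tfrac14,\qquad \|D^2f\|\le L,\qquad \|D^2f(x)-D^2f(y)\|\le L|x-y|^{s-2}.$$

**(A2)** The point $x$ of image $i$ shows the point $\psi_i(x)=Nf_i(x/N)$ of the specimen, where $f_1,f_2\in\mathcal F$ are unknown. We write $\varphi_i=\psi_i^{-1}$.

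**(A3)** We observe $Y_i(x)=X_i(\psi_i([x]))$ for $x\in B_{5N}$, where $[x]$ is the nearest point of a pixel grid $\delta\mathbb Z^d$ with $0\le\delta\le N^{-2}$. The case $\delta=0$ means continuous observation.

The law and the distortions may depend on $n$. We now estimate $\varphi_i$ from $Y_i$ alone, and drop the index $i$.

**Texture and metric.** Near the point $Nz$, the image has covariance close to $h\mapsto C(Df(z)h)$. With $\Sigma=\int hh^\top C(h)^2dh$, define
$$M(z)=\int hh^\top C(Df(z)h)^2\,dh=\frac{Df(z)^{-1}\,\Sigma\,Df(z)^{-\top}}{\det Df(z)}.$$
Squaring $C$ makes $\Sigma$ positive definite for every law satisfying (A1). The map $G(M)=(\det M)^{1/(d+2)}M^{-1}$ turns $M$ into a flat metric:
$$g:=G(M)=Df^\top H\,Df,\qquad H=G(\Sigma).\tag{2.1}$$

**Local measurements.** Put $e=2Ra_1$ and
$$V(x,h)=Y(x+\tfrac h2)Y(x-\tfrac h2)-Y(x+\tfrac e2)Y(x-\tfrac e2),$$
$$Z(x)=\int_{B_{2R}}hh^\top V(x+e,h)V(x-e,h)\,dh.$$
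We measure $Z$ only on thin stripes, keeping the rest of the image for the test. Let $m=\lceil\log^2N\rceil$. Let $\theta=1/40$ if $d=2$, and $\theta=1/\lceil\log N\rceil$ if $d\ge3$. The calibration sites are
$$\mathcal S=\{8Rj:\ j\in\mathbb Z^d,\ j_1\bmod(m/\theta)\in\{0,\dots,m-1\}\}.$$

Fix a smooth radial probability density $k$ that is positive exactly on the open unit ball. Write $k_b=b^{-d}k(\cdot/b)$ and $\tilde k_b=2k_b-k_b*k_b$. We take $b=N^{-(s+2)/(4s)}$, whose exponent lies strictly between $-1/2$ and $-1/s$. For $z\in B_4$, set
$$\hat M(z)=\frac1\theta\Big(\frac{8R}N\Big)^d\sum_{x\in\mathcal S}\tilde k_b(z-x/N)Z(x),\qquad \hat g=G(\hat M).$$

**Integration.** Choose a pilot $f_0\in\mathcal F$ and a positive definite matrix $H_0$ such that $g_0=Df_0^\top H_0Df_0$ minimizes $\sup_{B_4}\|g_0-\hat g\|$ up to $1/N$. For a field $\Theta$ of symmetric matrices, put $\Theta^f=(Df^{-\top}\Theta\,Df^{-1})\circ f^{-1}$ and, for $w\in B_1$,
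$$\mathcal K_f\Theta(w)=\frac12\int\nabla k(y)\int_0^1(y-w)^\top\Theta^f\big(w+t(y-w)\big)(y-w)\,dt\,dy.$$
Let $\Pi v$ denote $v$ minus the affine map that agrees with $v$ at $a_0,\dots,a_d$. With $x=f_0^{-1}(w)$, the estimator is
$$\hat\varphi(Nw)=N\big\{x-Df_0(x)^{-1}H_0^{-1}\,\Pi\mathcal K_{f_0}(\hat g-g_0)(w)\big\},\tag{2.2}$$
projected onto $B_{2N}$. If $\hat M$ is not positive definite throughout $B_4$, we let $\hat\varphi$ be the identity.

**Theorem 1.** *Assume (A1)–(A3). There are $c,K>0$, depending only on $d,s,R,L$, such that for large $N$, with probability at least $1-N^{-2}$,*
$$\max_{w\in\Omega_n}|\hat\varphi_i(w)-\varphi_i(w)|\le\begin{cases}N^{-c},&d\ge3,\\ K\log N,&d=2.\end{cases}$$
*If $d=2$, then also $\mathbb E|\hat\varphi_i(w)-\varphi_i(w)|^2\le K\log N$ for every $w\in\Omega_n$.*

**Remark 2.1.** The uncorrected displacement can be of order $N$, while objects have size of order one. The role of the dimension can be read from the proof: a measurement at distance $r$ enters (2.2) with weight $r^{1-d}$, which is square integrable at infinity exactly when $d\ge3$.

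### 2.2 Implementation of the test

For two binary arrays on a finite set $\Omega\subset\mathbb Z^d$, the GcoPS statistic is
$$T=\sqrt{|\Omega|}\,\frac{\hat D}{\sqrt{\hat S}},\qquad \hat S=\sum_{h\in\mathbb Z^d,\ |h|\le R}\hat C_1(h)\hat C_2(h),$$
where $\hat D$ is their empirical covariance and $\hat C_i$ are their empirical autocovariances. Let $T_n$ be its value on the undistorted arrays $X_i(w)$, $w\in\Omega_n$, which are not available to us.

Let $\Omega_n^*$ consist of the $w\in\Omega_n$ such that, for $i=1,2$, the first coordinate of $\hat\varphi_i(w)$ differs by more than $8Rm$ from that of every site of $\mathcal S$. Let $T_n^*$ be the GcoPS statistic of the corrected arrays $Y_i(\hat\varphi_i(w))$, $w\in\Omega_n^*$.

**Theorem 2.** *Let $d\ge3$. Consider any sequence of laws and distortions satisfying (A1)–(A3), with $\sum_{h\in\mathbb Z^d}C_1(h)C_2(h)$ bounded away from zero. Suppose that $C_{12}=\rho_n\gamma_n$, where $\rho_n\ge0$ and $\gamma_n$ converges uniformly to a continuous function. Then*
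$$T_n^*-T_n=o_P(1+\sqrt n\,\rho_n).$$

For two fixed independent random sets we may take $\rho_n=0$. Then $T_n^*$ is asymptotically standard normal, by Proposition 1 of Lavancier et al. (2019), and their $p$-values apply unchanged. For $\rho_n=O(n^{-1/2})$ we get $T_n^*-T_n\to0$ in probability. In three dimensions, four beads therefore give the same local behaviour as perfect alignment.

In the plane we average over discs slightly larger than the alignment error. For a constant $A\ge1$, set $r=\lceil A\sqrt{\log N}\rceil$, $\mathcal W=\Omega_n^*\cap r\mathbb Z^2$, and
$$\xi_i(w)=\frac1r\int_{\hat\varphi_i(w)+B_r}Y_i(x)\,dx,\qquad w\in\mathcal W.$$
We reject independence when the empirical covariance of $\xi_1$ and $\xi_2$ exceeds $A|\mathcal W|^{-1/2}$.

Let $\mathcal H_0$ be the set of laws and distortions satisfying (A1)–(A2) with $\Gamma_1$ and $\Gamma_2$ independent. Let $\mathcal H_1(\rho)$ be the set of those with $C_{12}\ge0$ and $\int C_{12}\ge\rho$. The *risk at $\rho$* of a test is its largest rejection probability over $\mathcal H_0$ plus its largest acceptance probability over $\mathcal H_1(\rho)$.

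**Theorem 3.** *Let $d=2$ and assume (A3). For every $\alpha>0$ and all sufficiently large $A$, the risk of this test at $\rho_n=A^3\sqrt{\log n/n}$ has upper limit at most $\alpha$.*

## 3 Evaluation against the best possible procedures

With known distortions, the same disc test with bounded $r$ detects $\rho$ of order $n^{-1/2}$. The additional factor $\sqrt{\log n}$ cannot be removed by any method, including one that uses both images for the alignment.

**Theorem 4.** *Let $d=2$, let $R$ and $L$ exceed an absolute constant, and assume (A3) with $\delta\ge N^{-\kappa}$ for some fixed $\kappa$.*

1. *If $\rho_n=o(\sqrt{\log n/n})$, the risk at $\rho_n$ of every sequence of tests has lower limit at least $1$.*
2. *There is $c>0$ such that, for large $N$, every estimator $\tilde\varphi$ satisfies $\mathbb E|\tilde\varphi(w)-\varphi_2(w)|^2\ge c\log N$ for some $w\in\Omega_n$ and some element of $\mathcal H_0$.*

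Lavancier et al. (2019) argue from simulations that objects should not be replaced by their centres. Under distortion, this advice can be justified even when the objects are identical balls.

**Proposition 1.** *Let $d\ge2$, and let $R$ and $L$ be large enough. There are laws $P_0$ and $P_n$ satisfying (A1), under which $\Gamma_2$ is a Boolean model of unit balls, with the following properties.*

- *Under $P_0$ the two sets are independent. Under $P_n$, $C_{12}\ge0$ and $\int C_{12}\asymp N^{1/40}n^{-1/2}$.*
- *Consider any test that uses only $Y_1$ and the distorted centres of the balls in $B_{5N}$. The sum of its two error probabilities, each maximized over $f_2\in\mathcal F$, has lower limit at least $1$.*

The alternatives $P_n$ lie a power of $n$ above the level detected in Theorems 2 and 3. We have not optimized the exponent $1/40$.

## 4 Discussion

Stationarity is usually assumed in order to calibrate the null distribution of a colocalization test. Our results show that it also calibrates the geometry of the images. Under (A1)–(A3), an infinite-dimensional unknown distortion costs GcoPS nothing asymptotically in three dimensions. In two dimensions it raises the minimax detection boundary by a factor of order $\sqrt{\log n}$.

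The results are asymptotic, and we have not evaluated the method numerically. The distortion must act on the shapes of the objects, as an optical distortion does. A true spatial trend in those shapes would be mistaken for distortion. Assumption (A3) idealizes finely sampled images, and the calibration uses a margin around the region of interest. Coarse pixels and smoothness $s\le2$ are not covered, and we do not claim that $s>2$ is necessary.

## Appendix A. Proof of Theorem 1

Implicit constants depend only on $d,s,R,L$. The constant $c>0$ may decrease from line to line, and $N$ is large.

Since $C(0)\ge1/L$, and $C$ is $L$-Lipschitz and vanishes outside $B_R$, the eigenvalues of $\Sigma,H,M,g$ are bounded above and away from zero. The derivative of $M$ is bounded and Hölder of order $s-2$. As $k$ is even, it follows that $\|k_\epsilon*M-M\|_\infty\lesssim\epsilon^{s-1}$.

**Lemma 1.** *Uniformly on $B_4$, $\mathbb E\hat M=\tilde k_b*M+O(N^{-1-c})$. With probability at least $1-N^{-3}$, $\sup_{B_4}\|\hat M-M\|\le N^{-1/2-c}$.*

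*Proof.* Image regions at distance at least $2R$ show specimen regions at distance greater than $R$. Hence the two factors $V$ in $Z(x)$ are independent, and the bounded variables $Z(x)$, $x\in\mathcal S$, are independent. Also $\mathbb EY(x+e/2)Y(x-e/2)=p^2$.

The quadratic Taylor terms cancel in $\psi(x+h/2)-\psi(x-h/2)$, and $\delta\le N^{1-s}$. Therefore
$$\mathbb EV(x,h)=C(Df(x/N)h)+O(N^{1-s}).$$
Put $C_\pm=C(Df((x\pm e)/N)h)$. Then $C_+C_-=\frac12(C_+^2+C_-^2)+O(N^{-2})$, so
$$\mathbb EZ(x)=\tfrac12M\big(\tfrac{x+e}N\big)+\tfrac12M\big(\tfrac{x-e}N\big)+O(N^{1-s})=M(x/N)+O(N^{1-s}).$$

Let $\epsilon=N^{-2/s}\le b$. Replacing $M$ by $M_\epsilon=k_\epsilon*M$ costs $O(\epsilon^{s-1})=O(N^{-1-c})$. The set $\mathcal S/N$ is a union of cosets of a cubic lattice of mesh $\omega=8Rm/(\theta N)$. Thus, up to $O(N^{-1-c})$, $\mathbb E\hat M(z)$ is an average of Riemann sums of $\tilde k_b(z-\cdot)M_\epsilon$ with mesh $\omega$. The derivatives of order $j$ of this function have $L^1$ norm $O(\epsilon^{-j})$. By Poisson summation, each Riemann sum has error $O((\omega/\epsilon)^j)$ for every $j>d$. Since $\omega/\epsilon\le N^{-c}$, the first claim follows.

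Hoeffding's inequality on a polynomially fine net of $B_4$ gives, with the required probability,
$$\sup_{B_4}\|\hat M-\mathbb E\hat M\|\lesssim\theta^{-1}(Nb)^{-d/2}\sqrt{\log N}.$$
The bias is $O(b^{s-1}+N^{-1})$. By the choice of $b$, both terms are at most $N^{-1/2-c}$. ∎

**Lemma 2.** *If $\sup_{B_4}\|g-g_0\|\le\eta$ with $\eta$ small, then $\|H-H_0\|\lesssim\eta$ and $\|f-f_0\|_{C^1(B_2)}\lesssim\eta\log(1/\eta)$.*

*Proof.* Write $|v|_H^2=v^\top Hv$, and let $x,y\in B_{12/5}$. The preimage under $f$ of the segment $[f(x),f(y)]$ lies in $B_4$. Its $g$-length is $|f(x)-f(y)|_H$, and its $g_0$-length is at least $|f_0(x)-f_0(y)|_{H_0}$. The same holds with the roles exchanged, so
$$|f(x)-f(y)|_H^2=|f_0(x)-f_0(y)|_{H_0}^2+O(\eta|x-y|^2).\tag{A.1}$$
Taking $x,y$ among the $a_j$ gives $\|H-H_0\|\lesssim\eta$, so we may replace $H_0$ by $H$ in (A.1). Subtracting the cases $y=a_j$ and $y=a_0$ then gives $|f-f_0|\lesssim\eta$ on $B_{12/5}$.

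Fix $x\in B_2$. Let $P_r$ be the matrix with columns $\{f(x+ra_j)-f(x)\}/r$, and let $P_r^0$ be its analogue for $f_0$. For $r\le r_0$, a small constant, these matrices and their inverses are bounded. Put $Q_r=(P_r^\top H)^{-1}P_r^{0\top}H$. Polarizing (A.1) yields
$$f(x+h)-f(x)=Q_r\{f_0(x+h)-f_0(x)\}+O(\eta r),\qquad |h|\le r.$$
Applying this with $h=ra_j/2$ at the scales $r$ and $r/2$ shows that $\|Q_r-Q_{r/2}\|\lesssim\eta$. Moreover $\|Q_{r_0}-I\|\lesssim\eta$, because $|f-f_0|\lesssim\eta$. After $O(\log(1/\eta))$ halvings we reach $r\asymp\eta$, with $\|P_r-P_r^0\|\lesssim\eta\log(1/\eta)$. Finally $P_r=Df(x)+O(r)$ and $P_r^0=Df_0(x)+O(r)$. ∎

**Lemma 3.** *Let $f\in\mathcal F$ and $w\in B_1$.*

1. *If $\Theta=Df^\top Dv+Dv^\top Df$ with $v\in C^1$, then $\mathcal K_f\Theta-v\circ f^{-1}$ is affine.*
2. *We have $\mathcal K_f\Theta(w)=\int K_f(w,z)[\Theta(z)]\,dz$, where $K_f(w,\cdot)$ is supported in $B_{4/3}$ and $\|K_f(w,z)\|\lesssim|f(z)-w|^{1-d}$.*
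3. *If $f'$ belongs to $\mathcal F$ or is a translate of $f$, and $\|f-f'\|_{C^1(B_2)}\le\epsilon$ with $\epsilon$ small, then $\int\|K_f-K_{f'}\|(w,z)\,dz\lesssim\epsilon\log(1/\epsilon)$.*

*Proof.* With $\tilde v=v\circ f^{-1}$ we have $\Theta^f=D\tilde v+D\tilde v^\top$. Hence
$$\mathcal K_f\Theta(w)=\int\nabla k(y)\,(y-w)^\top\{\tilde v(y)-\tilde v(w)\}\,dy.$$
The term containing $\tilde v(y)$ is affine in $w$. The other equals $\tilde v(w)$, by integration by parts. This proves 1.

Now substitute $t(y-w)=\Delta=f(z)-w$ and write $\nu=\Delta/|\Delta|$. This gives
$$K_f(w,z)[\Theta]=\frac{\det Df(z)}{2|\Delta|^{d-1}}\ \nu^\top Df(z)^{-\top}\Theta\,Df(z)^{-1}\nu\int_{|\Delta|}^\infty\nabla k(w+t\nu)\,t^d\,dt.$$
By convexity this vanishes unless $f(z)\in B_1$, which proves 2. Its derivative in $\Delta$ is $O(|\Delta|^{-d})$, and its derivative in $Df(z)$ is $O(|\Delta|^{1-d})$. In 3, the region $|\Delta|\le2\epsilon$ therefore contributes $O(\epsilon)$, and its complement contributes $O(\epsilon\log(1/\epsilon))$. ∎

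*Proof of Theorem 1.* We work on the event of Lemma 1. By the choice of the pilot and Lemma 2, the quantities $\hat g-g$, $g_0-g$, $H_0-H$ and $\|f_0-f\|_{C^1(B_2)}$ are all $O(N^{-1/2-c})$. Any product of two of them is $O(N^{-1-c})$. Expanding (2.1) on $B_2$ thus gives
$$g-g_0=Df_0^\top Dv+Dv^\top Df_0+O(N^{-1-c}),\qquad v=H_0(f-f_0)+\tfrac12(H-H_0)f_0.$$
The map $f\circ f_0^{-1}-\mathrm{id}$ vanishes at the $a_j$. So, with $x=f_0^{-1}(w)$, Lemma 3 gives
$$H_0^{-1}\Pi\mathcal K_{f_0}(g-g_0)(w)=f(x)-w+O(N^{-1-c}).$$
Taylor's formula gives $f^{-1}(w)=x-Df_0(x)^{-1}\{f(x)-w\}+O(N^{-1-c})$. Comparing with (2.2), we obtain
$$|\hat\varphi(Nw)-\varphi(Nw)|\lesssim N\max_{w'\in\{w,a_0,\dots,a_d\}}|\mathcal K_{f_0}(\hat g-g)(w')|+N^{-c}.\tag{A.2}$$

Next we replace $f_0$ by $f$, using part 3 of Lemma 3, and linearize $G$:
$$\mathcal K_{f_0}(\hat g-g)(w)=\int J_w(z)[\hat M(z)-M(z)]\,dz+O(N^{-1-c}),$$
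where $J_w(z)=K_f(w,z)\circ DG(M(z))$ is deterministic. Lemma 3 also gives $\|J_w-k_b*J_w\|_{L^1}\lesssim b\log(1/b)$. Consequently
$$\int J_w[\tilde k_b*M-M]=-\int(J_w-k_b*J_w)[M-k_b*M]=O(b^s\log N)=O(N^{-1-c}).$$
By Lemma 1, what remains is the sum of independent centred terms
$$E(w)=\frac1\theta\Big(\frac{8R}N\Big)^d\sum_{x\in\mathcal S}(\tilde k_b*J_w)(x/N)\,[Z(x)-\mathbb EZ(x)].$$
Since $\|\tilde k_b*J_w(z)\|\lesssim(b+|z-f^{-1}(w)|)^{1-d}$, Hoeffding's lemma shows that $NE(w)$ is sub-Gaussian, with variance proxy of order at most
$$\theta^{-2}N^{2-d}\int_{B_4}(b+|z|)^{2-2d}dz\lesssim\begin{cases}\theta^{-2}(Nb)^{2-d},&d\ge3,\\ \log N,&d=2.\end{cases}$$
A union bound over $\Omega_n$ and the beads, combined with (A.2), proves the uniform bounds. The mean square bound follows as well, because the error is $O(N)$ on the exceptional event of Lemma 1. ∎

## Appendix B. Proofs of Theorems 2 and 3

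Let $\mathcal C$ be the $\sigma$-field generated by the calibration measurements of both channels. Let $\mathcal E\in\mathcal C$ be the event that the uniform bound of Theorem 1 holds for both. Its probability tends to one, and we work on it throughout.

Let $F$ be the deterministic set of specimen points at distance greater than $5R$ from $\psi_1(\mathcal S)\cup\psi_2(\mathcal S)$. Calibration reads only points within $4R$ of these sites. The restriction of $(\Gamma_1,\Gamma_2)$ to $F$ is therefore independent of $\mathcal C$. Since $\log N=o(m)$, the set $\Omega_n^*$ and all specimen points read by either test lie in $F$. Given $\mathcal C$, we may thus compute as if $\hat\varphi_1$ and $\hat\varphi_2$ were deterministic.

If $w\in\Omega_n\setminus\Omega_n^*$, then for some $i$ the first coordinate of $\varphi_i(w)$ lies in a family of intervals of length $32Rm$ and period $8Rm/\theta$. The derivative of that coordinate in $w_1$ lies in $[2/3,4/3]$. Counting along lines parallel to $a_1$, the discarded fraction of $\Omega_n$ is at most $16\theta+o(1)$. The same holds on $r\mathbb Z^2$, because $r=o(m)$. Hence $|\Omega_n^*|\sim n$ if $d\ge3$, and $|\mathcal W|\asymp n/r^2$ if $d=2$.

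We also use
$$\mathbb P\{X_i(w)\ne X_i(w+h)\}=2\{C_i(0)-C_i(h)\}\le2L|h|,\tag{B.1}$$
which implies that $C_{12}$ is $2L$-Lipschitz.

*Proof of Theorem 2.* The corrected arrays are $X_i(w+\epsilon_i(w))$, where the $\epsilon_i$ are $\mathcal C$-measurable and uniformly $O(N^{-c})$. Put
$$Q(w)=\{X_1(w)-p_1\}\{X_2(w)-p_2\}-C_{12}(0),$$
and let $Q^*(w)$ be the same expression for the corrected arrays. All empirical means are $p_i+O_P(n^{-1/2})$, so
$$\hat D=C_{12}(0)+\frac1n\sum_{\Omega_n}Q+O_P(n^{-1}),\qquad \hat D^*=C_{12}(0)+\frac1{|\Omega_n^*|}\sum_{\Omega_n^*}Q^*+O_P(n^{-1}).$$

Given $\mathcal C$, the variables $Q^*(w)-Q(w)$ are $(R+1)$-dependent. Their second moments are $o(1)$ by (B.1). Their means are $C_{12}(\epsilon_2(w)-\epsilon_1(w))-C_{12}(0)=\rho_n\,o(1)$, uniformly in $w$. Their sum is therefore $o_P(\sqrt n+n\rho_n)$.

The sum of $Q$ over $\Omega_n\setminus F$ is centred with variance $o(n)$. The same holds, given $\mathcal C$, for its sum over $(\Omega_n\cap F)\setminus\Omega_n^*$. Since $\sum_{\Omega_n}Q=O_P(\sqrt n)$, we get
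$$\sqrt n(\hat D^*-\hat D)=o_P(1+\sqrt n\rho_n),\qquad \sqrt n\hat D=O_P(1+\sqrt n\rho_n).$$

By Chebyshev's inequality, $\hat S=\sum_hC_1(h)C_2(h)+o_P(1)$. The corrected arrays differ from the true ones by the removal or alteration of $o_P(n)$ entries, so $\hat S^*-\hat S=o_P(1)$. The result follows. ∎

*Proof of Theorem 3.* Implicit constants do not depend on $A$. Let $\epsilon(w)=\max_i|\hat\varphi_i(w)-\varphi_i(w)|$. By Theorem 1 and Markov's inequality, with probability $1-O(A^{-2})-o(1)$,
$$\sum_{w\in\mathcal W}\epsilon(w)^2/r^2\le|\mathcal W|/8.\tag{B.2}$$
We condition on $\mathcal C$ and assume (B.2).

The mean of $\xi_i(w)$ does not depend on $w$. Its fourth central moment is $O(1)$, since $Y_i$ is bounded and finitely dependent. The pairs $(\xi_1,\xi_2)$ at $w$ and $w'$ are independent unless $|w-w'|\lesssim r+\max\{\epsilon(w),\epsilon(w')\}$. The number of such $(w,w')$ is at most a constant times
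$$\sum_{w\in\mathcal W}\{1+\epsilon(w)/r\}^2\lesssim|\mathcal W|.$$
The empirical covariance therefore differs from the average over $w$ of $\operatorname{Cov}\{\xi_1(w),\xi_2(w)\}$ by a variable of $L^1$ norm $O(|\mathcal W|^{-1/2})$. Under $\mathcal H_0$ these covariances vanish, so the rejection probability is $O(1/A)$.

Under $\mathcal H_1(\rho_n)$ they are all nonnegative. By (B.2), at least half of the sites have $\epsilon(w)\le r/2$. At such a site, both specimen regions $\psi_i(\hat\varphi_i(w)+B_r)$ contain $w+B_{3r/8}$. Changing variables and using the Lipschitz bound on $C_{12}$ gives
$$\operatorname{Cov}\{\xi_1(w),\xi_2(w)\}\ge c\rho_n-O(\delta r^2).$$
Since $|\mathcal W|^{-1/2}\lesssim A\sqrt{\log n/n}$, the average covariance exceeds twice the threshold when $A$ is large. The acceptance probability is then $O(1/A)$. ∎

## Appendix C. Proofs of Theorem 4 and Proposition 1

Constants may now also depend on $\kappa$. We use two standard inequalities.

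- For a Poisson process of intensity $\lambda$ and even $p$, the compensated integral of $h$ has $L^p$ norm at most $K_p(\|h\|_{L^2(\lambda)}+\|h\|_{L^p(\lambda)})$. This follows from the moment–cumulant formula.
- If $\Lambda$ is a probability density with respect to Gaussian white noise, then $\mathbb E\Lambda\log\Lambda\le\frac12\mathbb E\Lambda\|\nabla\log\Lambda\|^2$ (Gross, 1975).

### C.1 A family of alternatives

Let $\Phi$ be a unit-rate Poisson process of germs, and let $W$ be an independent white noise. Put $S=k*\Phi-1$ and, for small $\tau\ge0$,
$$\Gamma_1=\{k*(W+\tau S)\ge0\}.$$
Let $\Gamma_2$ be a Boolean model on $\Phi$, with independent convex grains that contain $B_{1/2}$ and are contained in $B_{3/2}$.

The pair is stationary and $4$-dependent, and both coverage probabilities are bounded away from $0$ and $1$. The bound $\mathbb P\{X_2(0)\ne X_2(h)\}\lesssim|h|$ follows from convexity of the grains. For $\Gamma_1$, condition on $\Phi$. The sum and the difference of the values of $k*(W+\tau S)$ at $0$ and $h$ are then independent, and the sum has bounded density. The difference has unconditional mean absolute value $O(|h|)$. A sign change thus has probability $O(|h|)$, and (A1) holds.

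For $\tau=0$ the two sets are independent. For $\tau>0$, both $\mathbb P(0\in\Gamma_1\mid\Phi)$ and $X_2(h)$ increase when a germ is added. The Harris–FKG inequality (Last and Penrose, 2017) gives $C_{12}\ge0$. Expanding the normal distribution function and applying the Mecke formula gives, uniformly in $h$,
$$C_{12}(h)=\frac{\tau(1-p_2)}{\sqrt{2\pi}\,\|k\|_2}\int(k*k)(y)\,\mathbb P(h-y\in\text{grain})\,dy+O(\tau^2).$$
Hence $\int C_{12}\asymp\tau$.

We leave channel 1 undistorted and take $\psi_2=\psi=\mathrm{id}+u$. Here $u$ depends on a random vector $\zeta$, independent of the specimen, and $\|u\|_\infty=o(N)$. The statistician is given $\mathcal D=(\Xi,\mathcal O)$. The first component $\Xi$ is the pattern of distorted germs in $B_{6N}$, possibly marked. The second is $\mathcal O=W+\tau S$ on $B_{5N+2}$, which determines $Y_1$.

Write $\mathbb Q_\tau$ for the law of $\mathcal D$ after averaging over $\zeta$. The law of $\Xi$ does not depend on $\tau$. Given $\Xi$, the density of $\mathcal O$ with respect to white noise has logarithmic gradient $\tau\mathbb E(S\mid\mathcal D)$. Gross's inequality gives
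$$\mathrm{KL}(\mathbb Q_\tau\|\mathbb Q_0)\le\frac{\tau^2}2\int_{B_{5N+2}}\big\|\mathbb E\{S(w)\mid\mathcal D\}\big\|_{L^2(\mathbb Q_\tau)}^2\,dw.\tag{C.1}$$
If this tends to zero, Pinsker's inequality shows that the average errors of any test based on $\mathcal D$ sum to at least $1-o(1)$. The same then holds for its worst-case errors.

Below, a *bump density* is an affine image of the density proportional to $\exp\{-1/(1-|z|^2)\}$ on a unit ball. It vanishes to infinite order at the boundary, and its logarithmic derivatives have moments of all orders.

### C.2 Proof of Theorem 4

We may assume $\tau^2\le\log n/n$.

**The distortion.** Let $\mu=N^{-3/4}$, let $\mathcal J=\{j\in\mathbb Z:N^{3/4}\le2^j\le N^{7/8}\}$, and put $J=|\mathcal J|\asymp\log N$. Let $\beta$ be smooth and supported in $[-1,1]^2$, with $\sum_{\nu\in\mathbb Z^2}\beta(\cdot-\nu)=1$. Set
$$u(x)=\sum_{j\in\mathcal J}\ \sum_{|2^j\nu|\le6N}\zeta_{j,\nu}\,\beta(2^{-j}x-\nu),$$
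omitting the terms whose support contains a bead. The $\zeta_{j,\nu}\in\mathbb R^2$ are independent with a fixed bump density. Then $|u|\lesssim\log N$ and $\|D^lu\|\lesssim\mu^l$ for each $l\ge1$. Since $N^2\mu^3\to0$, the map $z\mapsto\psi(Nz)/N$ belongs to $\mathcal F$.

**The grains.** Fix a large integer $D_0$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^2$ spanned by the monomials of degrees $2,\dots,D_0$. Each germ carries a mark $P\in\mathcal P$, with a bump density $q$ on a small ball around $|z|^2$. Its grain is
$$\{z\in B_2:\ \mu^{-2}P(\mu z)\le1\}.$$
If the ball is small enough, these grains meet the requirements of C.1.

Put $\psi_x(t)=\mu\{\psi(x+t/\mu)-\psi(x)\}$, and let $A_xP$ be the Taylor polynomial of degree $D_0$ of $P\circ\psi_x$ at $0$. The linear map $A_x$ of $\mathcal P$ equals $I+O(\mu)$. We let $\Xi$ consist of the pairs $(x,A_xP)$, where $x\in B_{6N}$ is a distorted germ. Given $\zeta$, it is Poisson with intensity
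$$\lambda(x,P')=\det D\psi(x)\;q(A_x^{-1}P')/\det A_x.$$

For $|h|\le3$, Taylor's formula gives
$$\mu^{-2}P\big(\mu\{\psi(x+h)-\psi(x)\}\big)=\mu^{-2}(A_xP)(\mu h)+O(\mu^{D_0-1}).$$
Draw an image from $\Xi$ by placing at each $x$ the grain with mark $A_xP$. It can differ from $Y_2$ at a pixel only if the corresponding specimen point lies within $O(\mu^{D_0-1})$ of the boundary of a grain. This has probability $O(\mu^{D_0-1})$. There are $O(N^{2+2\kappa})$ pixels. For $D_0$ large, the two images therefore coincide with probability at least $1-N^{-3}$, and it suffices to consider procedures based on $\mathcal D$.

**A translation that is hard to see.** Fix $w\in B_{5N+2}$ at distance at least $10N^{7/8}$ from the beads. For $t\in\mathbb R^2$, add $t/J$ to every $\zeta_{j,\nu}$ with $|\nu-2^{-j}w|_\infty\le2$. This changes $u$ into $u+t\chi$, where $\chi=J^{-1}\sum_j\chi_j$. Here $\chi_j(x)$ equals $1$ when $|x-w|_\infty\le2^j$, and $0$ when $|x-w|_\infty\ge3\cdot2^j$. Thus $\chi=1$ within distance $N^{3/4}$ of $w$, and for $1\le l\le D_0$,
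$$\mu^{1-l}\|D^l\chi(x)\|\lesssim\iota(x):=\frac1{J(|x-w|+\mu^{-1})},\qquad \int_{B_{6N}}\iota^2\lesssim\frac1J.\tag{C.2}$$

Let $\pi(\zeta,\mathcal D)$ be the joint density with respect to the product of Lebesgue measure, a fixed Poisson law and white noise. Let $\partial$ denote differentiation in $t_1$ or $t_2$ at $t=0$, with $\mathcal D$ held fixed. We claim that, under the joint law,
$$\|\partial\log\pi\|_8\lesssim J^{-1/2},\qquad\|\partial^2\log\pi\|_4\lesssim J^{-1}.\tag{C.3}$$
We check this for the three factors of $\pi$.

- *The prior.* Its first logarithmic derivative is $J^{-1}$ times a sum of at most $25J$ independent centred variables. Its second is $J^{-2}$ times a sum of at most $25J$ variables. All of them have bounded moments.

- *The pattern $\Xi$.* The intensity $\lambda$ depends smoothly on the Taylor coefficients of $\psi_x$. By (C.2), these are affine in $t$ with slopes $O(\iota(x))$. Hence $|\partial^l\log\lambda|\le\iota(x)^l\,\Upsilon(P)$ for $l=1,2$, where $\Upsilon$ has all moments under $q$. The first derivative of the log-likelihood is the compensated integral of $\partial\log\lambda$. The second is $\sum_\Xi\partial^2\log\lambda-\int\partial^2\lambda$. The Poisson moment bound, (C.2) and $\iota\le\mu$ give (C.3) for this factor.

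- *The field $\mathcal O$.* Its log-likelihood is $\tau\langle S,\mathcal O\rangle-\tau^2\|S\|^2/2$, where $S=\sum_{x\in\Xi}k(\cdot-\psi(x))-1$ on $B_{5N+2}$. The two derivatives are $\tau\langle\partial S,W\rangle$ and $\tau\langle\partial^2S,W\rangle-\tau^2\|\partial S\|^2$. The functions $\partial S$ and $\partial^2S$ are bounded by multiples of local germ counts, and are supported on an area $O(N^{7/4})$. Both derivatives therefore have norms $O(\tau N^{7/8})=o(1/J)$.

This proves (C.3), and in particular $\|\partial^2\pi/\pi\|_4\lesssim1/J$.

**Testing.** Let $r=\sqrt J$. Since $k$ is radial, Newton's theorem provides a function $G_1$, supported in $B_1$ and with a logarithmic singularity, whose Laplacian is the unit mass at $0$ minus $k$. Put
$$U=\{G_1(\cdot/r)*S\}(w).$$
The Poisson moment bound gives $\|U\|_4\lesssim r$ and $\|k_r*S(w)\|_2\lesssim1/r$.

All germs entering $U$ lie where $\chi=1$, so the perturbation translates them by $t$. Writing $\Delta_t$ for the Laplacian in $t$, we get
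$$\Delta_tU=S(w)-k_r*S(w).$$
The density $\pi$ is smooth and compactly supported in $\zeta$, and its derivatives vanish wherever it does. Two integrations by parts give
$$\mathbb E\{S(w)\mid\mathcal D\}=\mathbb E\Big\{k_r*S(w)+U\,\frac{\Delta_t\pi}\pi\ \Big|\ \mathcal D\Big\}.$$
By Jensen's and Hölder's inequalities, this has $L^2$ norm $O(1/r+r/J)=O(J^{-1/2})$.

The points $w$ excluded near the beads have total area $O(N^{7/4})$, and $\mathbb ES(w)^2\lesssim1$ there. Thus (C.1) gives
$$\mathrm{KL}(\mathbb Q_\tau\|\mathbb Q_0)\lesssim\tau^2n/\log n.$$
Taking $\tau$ to be a sufficiently large constant multiple of $\rho_n$ proves part 1.

**Estimation.** Take $\tau=0$ and $w\in\Omega_n$ away from the beads as above. We may project $\tilde\varphi(w)$ onto $B_{2N}$. Replacing $Y_2$ by the image drawn from $\Xi$ then changes its mean squared error by $o(1)$, so we may suppose that it is a function of $\mathcal D$.

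Differentiating $\psi(\varphi_2(w))=w$ gives $\partial_{t_1}\varphi_2(w)=-a_1+O(\mu)$. One integration by parts yields
$$\mathbb E\big[a_1^\top\{\tilde\varphi(w)-\varphi_2(w)\}\,\partial_{t_1}\log\pi\big]=-1+O(\mu).$$
The Cauchy–Schwarz inequality and (C.3) give $\mathbb E|\tilde\varphi(w)-\varphi_2(w)|^2\gtrsim J$. This average over $\zeta$ bounds the worst case from below, which proves part 2. ∎

### C.3 Proof of Proposition 1

Use the model of C.1 with unit balls, $\tau=N^{1/40}n^{-1/2}$ and an unmarked pattern $\Xi$. Take the shear
$$u(x)=N^{1/3}a_1\sum_{|\nu|\le6N^{1/5}}\zeta_\nu\,\beta(N^{-4/5}x_2-\nu),$$
where $\beta$ is now a one-dimensional partition of unity and the $\zeta_\nu$ are independent with a fixed bump density. Terms whose support contains a bead are omitted. Since $N^2N^{1/3}N^{-12/5}\to0$, the rescaled map belongs to $\mathcal F$. The shear preserves volume, so $\Xi$ is independent of $\zeta$.

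Let $w\in B_{5N+2}$ have $w_2$ at distance at least $10N^{4/5}$ from $\{0,N\}$. Adding $tN^{-1/3}$ to the coefficients with $|\nu-N^{-4/5}w_2|\le2$ translates a slab around $w$ by $ta_1$. Within the window, this affects a volume $O(nN^{-1/5})$. The computation leading to (C.3) now gives
$$\|\partial\log\pi\|_4\lesssim N^{-1/3}+\tau\sqrt n\,N^{-1/10}\lesssim1/r,\qquad r:=N^{3/40}.$$

Put
$$U=\int_0^r(1-v/r)S(w-va_1)\,dv,\qquad \bar S=\frac1r\int_0^rS(w-va_1)\,dv.$$
Then $\partial U=\bar S-S(w)$, $\|U\|_4\lesssim\sqrt r$ and $\|\bar S\|_2\lesssim1/\sqrt r$. One integration by parts gives
$$\mathbb E\{S(w)\mid\mathcal D\}=\mathbb E\{\bar S+U\,\partial\log\pi\mid\mathcal D\},$$
whose squared $L^2$ norm is $O(1/r)$. The excluded points form a fraction $O(N^{-1/5})$ of the window. By (C.1),
$$\mathrm{KL}(\mathbb Q_\tau\|\mathbb Q_0)\lesssim N^{1/20}\big(N^{-3/40}+N^{-1/5}\big)\to0.\qquad∎$$
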